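# Bilevel optimization: on the number of local solutions and the topology of the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract** We study optimistic bilevel problems with $n$ leader variables in a cube and a possibly nonconvex lower level with $m$ variables and $p$ inequality constraints. The data are of class $C^{100n}$. A constant $K$ bounds their derivatives, the size of the lower level feasible sets, and the modulus of a uniform linear independence constraint qualification. We perturb the two objective functions by finitely many terms with random coefficients of size at most $\sigma$. We prove that the expected number of local solutions, and the expected sum of the Betti numbers of the bilevel feasible set, are at most $(m+p+K+1/\sigma)^{C}$, where $C$ depends only on $n$. Examples show that $C$ must grow with $n$. They also show that no such bound holds without the perturbation, or for the Karush–Kuhn–Tucker reformulation.

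**Keywords** Bilevel programming · Structure of the feasible set · Local reduction · Morse theory · Smoothed analysis

**Mathematics Subject Classification** 90C31 · 90C26 · 58E05

## 1 Introduction

In a bilevel problem a leader chooses $x\in X:=[0,1]^n$, and a follower answers with a global minimizer $y\in\mathbb R^m$ of

$$L(x):\quad \min_y\ g(x,y)\quad\text{s.t.}\quad h_j(x,y)\ge 0,\quad j=1,\dots,p. \tag{1}$$

In the optimistic formulation the leader solves

$$U:\quad \min\ f(x,y)\quad\text{s.t.}\quad (x,y)\in M:=\{(x,y)\mid x\in X,\ y\in\operatorname{Argmin}L(x)\}. \tag{2}$$

Jongen and Shikhman [12] determined the generic local structure of $M$ for $n=1$: it consists of smooth curves with kinks and boundary points. For larger $n$ they identified two sources of intrinsic complexity. Degenerate minimizers occur for which no classification is available, and several multipliers may vanish together, which leads to combinatorial partitioning problems.

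Our goal is to measure this complexity. How many components and holes does $M$ have, and how many local solutions does $U$ have? Genericity does not settle these questions. Already for $n=1$, a problem that is simple in the sense of [12] can have $2^m$ local solutions. We show that under a uniform constraint qualification such behaviour is rare for every fixed $n$.

Let $Y(x)$ be the feasible set of $L(x)$, and suppose that $Z:=\{(x,y)\mid x\in X,\ y\in Y(x)\}$ is nonempty. Put $r:=100n$. Throughout, $f,g,h_j\in C^r(\mathbb R^n\times\mathbb R^m)$, and the following conditions hold with some $K\ge1$.

**A1:** We have $|y|\le K$ on $Z$. The functions $f,g,h_j$ and their derivatives up to order $r$ have norm at most $K$ within distance one of $Z$.

**A2** (uniform LICQ): For $(x,y)\in Z$ and $F:=\{j\mid h_j(x,y)\le 1/K\}$,
$$\Big|\sum_{j\in F}\mu_jD_yh_j(x,y)\Big|\ge |\mu|/K\quad\text{for all }\mu\in\mathbb R^F.$$

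Boxes, simplices and balls of unit size satisfy A2 with $K$ polynomial in $m$. The constraints may be nonconvex and may depend on $x$. We perturb only the objective functions:

$$g_\omega:=g+P(x,y)+\sum_{j=1}^p c_jh_j,\qquad f_\omega:=f+\xi\cdot(x,y). \tag{3}$$

Here $P$ is a polynomial of degree at most $\ell:=6n$, identified with its monomial coefficients. The vector $\omega=(P,c,\xi)$ is uniformly distributed in $Q:=[-\sigma,\sigma]^d$, where $d$ is the total number of coefficients and $0<\sigma\le1$. We write $L_\omega,U_\omega,M_\omega$ for the perturbed objects and put

$$N:=m+p+K+1/\sigma .$$

Our main result (Theorem 4.2) says that, under A1 and A2, the number of local minimizers of $U_\omega$ and the sum of the Betti numbers of $M_\omega$ have expectation at most $N^{C(n)}$. The bound covers all lower level sets of $f_\omega$ on $M_\omega$ at once. Thus the size of the follower's problem enters only polynomially. We have not optimized $r$, $\ell$ or $C(n)$.

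Earlier work on the structure of $M$ is qualitative. Dempe, Günzel and Jongen [7] treat an unconstrained follower with one variable. Bolte et al. [4] show that smooth bilevel problems can encode the minimization of general lower semicontinuous functions. Jiang et al. [10] show that random perturbations make the lower level regular at almost every $x$, but in general not at every $x$. The exceptional parameters matter here, since they carry the kinks and the boundary of $M$.

Expected complexity after a small perturbation is the subject of smoothed analysis. Polynomial bounds are known for parametric linear programs [18], for the Lasso path [14], and for the Pareto optima of binary problems with a fixed number of objectives [17]. Those results count members of a finite list, such as bases or sign patterns. In our setting there is no such list, and the quantities to be counted have no deterministic bound (Example 2.2). To our knowledge, no bound polynomial in $m$ was known for them, even for $n=1$.

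The proof has three steps. First, we reduce the lower level locally to a number of variables that depends only on $n$. Second, we bound both quantities by the number of stationary points of a penalty function. Third, we count these points by comparison with a polynomial system. No singularity has to be classified.

Several ingredients are borrowed. Lemma 3.1 is a quantitative form of the dimension bound for singularities of convex functions [1], and a relative of the isolation lemma in [3]. The penalty function is the value function penalty of [19]. Bounding Betti numbers through a decreasing sequence of neighborhoods goes back to Milnor [16]. Counting by Taylor approximation and Bézout's theorem is Yomdin's method [20]. Gass and Stecconi [9] and Ancona and Letendre [2] used Kergin interpolation to control colliding points in the theory of random fields.

Section 2 contains examples. Section 3 develops the reduction and the counting argument, and Sect. 4 gives the main results. In Sect. 5 we discuss what happens without A2.

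We use the following notation. The letter $C$ denotes positive constants that depend only on $n$. Both $a\lesssim b$ and $a=O(b)$ mean $|a|\le N^Cb$. In particular, $d\lesssim1$, and the derivatives of $f_\omega,g_\omega$ up to order $r$ are $O(1)$ near $Z$. The optimal value of $L_\omega(x)$ is $\varphi(x,\omega)$. A *$\delta$-minimizer* is a feasible point whose value exceeds the optimal value by at most $\delta$. For a compact set $A$, the number $b(A)$ is the total dimension of its Čech cohomology over a fixed field. For compact polyhedra this is the usual sum of the Betti numbers.

## 2 Guiding examples

The following examples show why the theorem takes its present form. Note that every nonempty compact and relatively open part of $M$ contains a local minimizer of $U$, whatever $f$ is.

*Example 2.1* Let $n=1$, $Y(x)=[0,1]^m$ and
$$g(x,y)=\Big(x-\sum_{i=1}^m2^{-i}y_i\Big)^2+2\sum_{i=1}^my_i(1-y_i).$$
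This function is strictly concave in $y$. The follower therefore chooses a vertex whose binary value is nearest to $x$, and $M$ consists of $2^m$ disjoint segments. All minimizers are nondegenerate and all ties are transversal, so the problem is simple in the sense of [12]. The constant $K$ can be taken linear in $m$. □

*Example 2.2* Let $n=m=1$, $Y(x)=[-2,2]$ and
$$g(x,y)=(y^2-1)^2+\delta^r\,y\sin(x/\delta)$$
with small $\delta>0$. The minimizer jumps between the two wells at each multiple of $\pi\delta$. Hence $M$ has at least $1/(\pi\delta)$ components, although $K$ is independent of $\delta$ and no constraint is active on $M$. □

*Example 2.3* In Example 2.1 every vertex is, for every $x$, a Karush–Kuhn–Tucker (KKT) point whose active multipliers are at least one. They remain positive after the perturbation (3) if $\sigma$ is a suitable negative power of $m+1$. The graph of the KKT points then has at least $2^m$ isolated components for *every* $\omega$. Thus the KKT reformulation keeps exponentially many local solutions, and global optimality of the follower is essential for our bound. □

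*Example 2.4* Let $m=n\kappa$, $Y(x)=[0,1/m]^m$, $\sigma=m^{-3}$ and
$$g(x,y)=\sum_{i=1}^n\sum_{l=1}^{\kappa}\Big[\Big(\frac{l}{\kappa+1}-x_i\Big)y_{il}+y_{il}\Big(\frac1m-y_{il}\Big)\Big].$$
Divide $X$ into $(\kappa+1)^n$ equal cubes. At their centers the optimal vertices are pairwise different, and each beats all other vertices by at least $1/(4m^2)$. Since $\sum y_{il}\le1$, the perturbation and each of its second partial derivatives in $y$ are bounded by $C\sigma$. For large $m$, therefore, $g_\omega$ is strictly concave in $y$ and has the same optimal vertices at the centers.

Hence $M_\omega$ has at least $(m/n)^n$ components for every $\omega$, while $N$ is of order $m^3$. The exponent in Theorem 4.2 must be at least $n/3$. □

## 3 Local reduction and stationary points

### 3.1 Charts

Let $(\bar x,\bar y)\in Z$, with $F$ as in A2. Define $\zeta(x,y)\in\mathbb R^m$ as follows. Its components are $\zeta_j=h_j$, $j\in F$, and the inner products of $y$ with an orthonormal basis of the common kernel of the $D_yh_j(\bar x,\bar y)$, $j\in F$. By A2, the inverse of $D_y\zeta(\bar x,\bar y)$ has norm at most $K$.

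By A1 and the inverse function theorem, $(x,\zeta)$ are coordinates on a ball of radius $\gtrsim1$. The coordinate change and its inverse have derivatives $O(1)$ up to order $r$. In these coordinates $Z$ is given by
$$x\in X,\qquad \zeta_j\ge0,\quad j\in F.$$
We fix one such *chart* for each point of $Z$. At a KKT point of $L_\omega(x)$ the multiplier of $h_j$ is $\partial g_\omega/\partial\zeta_j$. The derivative $D_xg_\omega$, taken in the chart, is the $x$-derivative of the Lagrange function and so does not depend on the chart.

Keeping $\zeta$ fixed transports a point of $Y(\bar x)$ to $Y(x)$ for $|x-\bar x|\le N^{-C}$, and moves it by $O(|x-\bar x|)$. Hence every $Y(x)$, $x\in X$, is nonempty, $\varphi$ has Lipschitz constant $O(1)$, and $M_\omega$ is compact.

Locally in $x$, finitely many charts express $\varphi$ as the minimum of a compact family of smooth functions. By [5], its generalized gradient in $x$ is the convex hull of the chart derivatives $D_xg_\omega$ at the global minimizers.

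### 3.2 Three rare events

**Lemma 3.1** (Near-minimizers form a thin set) *Let $Y$ be compact, and let $\gamma:Y\to\mathbb R$ and $\psi:Y\to\mathbb R^e$ be continuous, with $e\lesssim1$ and $|\psi|\lesssim1$. Let $\theta$ be uniformly distributed in $[-\sigma,\sigma]^e$. Denote by $\Psi(\theta)$ the convex hull of the $\psi$-images of the $\delta$-minimizers of $\gamma+\theta\cdot\psi$. For $1\le\kappa\le C$ and $0<\beta\le1$, the probability that $\Psi(\theta)$ contains a $\kappa$-dimensional ball of radius $\beta$ is $O\big((\delta/\beta^2)^\kappa\big)$.*

*Proof* Let $v(\theta)$ be the optimal value. Every $z\in\Psi(\theta)$ satisfies $v(\theta')\le v(\theta)+z\cdot(\theta'-\theta)+\delta$. Adding the symmetric inequality gives

$$(z-z')\cdot(\theta-\theta')\le2\delta\qquad\text{for }z\in\Psi(\theta),\ z'\in\Psi(\theta'). \tag{4}$$

By the Cauchy–Binet formula, an $e\times\kappa$ matrix with orthonormal columns has a $\kappa\times\kappa$ minor of modulus at least $\binom e\kappa^{-1/2}$. The singular values of that submatrix are at most one, so they are all $\gtrsim1$.

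Therefore, if $\Psi(\theta)$ contains a ball as stated, its projection to some set $S$ of $\kappa$ coordinates contains a ball of radius $\beta'\gtrsim\beta$. After halving $\beta'$, we may take the center from a fixed net of $O(\beta^{-\kappa})$ points.

Fix $S$, the center, and the coordinates of $\theta$ outside $S$. By (4), any two admissible values of $\theta_S$ are at distance at most $2\delta/\beta'$. They form a set of probability $O((\delta/\beta)^\kappa)$. Summing over $S$ and the centers proves the claim. □

We work at the scales

$$\varepsilon=2^{-i},\qquad\rho=\varepsilon^4,\qquad\eta=\rho^{4\ell}=\varepsilon^{96n}, \tag{5}$$

and put $k:=288n^2$, so that $\varepsilon^k=\eta^{3n}$. The *level* $i$ runs through all integers with $\varepsilon\le N^{-C_0}$. Here $C_0=C_0(n)$ is large enough for the estimates below, whose implicit constants do not depend on $i$.

At level $i$, divide $X$ into closed cubes $\mathcal X$ of side $\eta$, and $Q$ into closed cubes $\Omega$ of side $2\sigma\eta$. For a pair of cubes with centers $x_0,\omega_0$ put
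$$\mathcal M:=\{(x,y,\omega)\mid x\in\mathcal X,\ \omega\in\Omega,\ y\in\operatorname{Argmin}L_\omega(x)\}.$$

Consider a point of $\mathcal M$ and its chart. We call $j\in F$ *strong* if its multiplier exceeds $\varepsilon$, and *weak* if both its multiplier and $h_j$ are at most $\varepsilon$. All other components of $\zeta$ are *free*. The derivatives of $g_\omega$ in the free coordinates vanish, and $h_j>\varepsilon$ for every free $j\in F$.

**Definition 3.1** (*Bad pair*) The pair $(\mathcal X,\Omega)$ is bad if $\mathcal M$ contains one of the following:

B1: $\ell+1$ points whose $y$-components have mutual distances at least $\rho$;

B2: a point with at least $k$ weak constraints;

B3: a point at which the Hessian of $g_\omega$ in the free coordinates has at least $k$ eigenvalues $\le\varepsilon$.

Otherwise the pair is good.

**Lemma 3.2** (Bad pairs are rare) *For each $\mathcal X$, the cubes $\Omega$ for which $(\mathcal X,\Omega)$ is bad have total probability $O(\eta^{3n})$.*

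*Proof* Transport to $x_0$ turns a $\delta$-minimizer for some $(x,\omega')\in\mathcal X\times\Omega$ into an $O(\delta+\eta)$-minimizer of $L_\omega(x_0)$ for *every* $\omega\in\Omega$.

*Case B1.* We obtain $O(\eta)$-minimizers $y_0,\dots,y_\ell$ with mutual distances at least $\rho/2$. Let $\psi(y)$ be the vector of all monomials in $y$ of degree at most $\ell$. The polynomials
$$\prod_{l\ne j}\frac{(y-y_l)\cdot(y_j-y_l)}{|y_j-y_l|^2},\qquad j=0,\dots,\ell,$$
have coefficients $O(\rho^{-\ell})$. As linear functions of $\psi(y)$, they are the barycentric coordinates of the simplex with vertices $\psi(y_j)$. This simplex therefore contains an $\ell$-dimensional ball of radius $\gtrsim\rho^\ell$.

Apply Lemma 3.1 to the corresponding coefficients of $P$, with the other coordinates of $\omega$ fixed. The probability is $O((\eta\rho^{-2\ell})^\ell)=O(\eta^{3n})$.

*Case B2.* Fix a set $E$ of $k$ indices; there are $O(1)$ choices. Consider the union of those $\Omega$ for which all constraints in $E$ are weak at some point of $\mathcal M$. Let $\omega,\omega'$ lie in this union and differ only in $c_E$. After interchanging them if necessary,
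$$\delta:=\max_{l\in E}|c_l-c_l'|=c_j-c_j'\quad\text{for some }j\in E.$$

Take the point belonging to the cube of $\omega$, transport it to $x_0$, and increase $\zeta_j$ by $\tau\in[0,N^{-C}]$. The result is an $O(\eta+\varepsilon\tau+\tau^2)$-minimizer of $L_\omega(x_0)$. At this point $h_j\ge\tau$, and $0\le h_l\le\varepsilon$ for $l\in E\setminus\{j\}$. Using it as a test point for $\omega'$ gives
$$\varphi(x_0,\omega')\le\varphi(x_0,\omega)-\delta\tau+O(\eta+\varepsilon\delta+\varepsilon\tau+\tau^2).$$
The point belonging to the cube of $\omega'$, with $\tau=0$, gives
$$\varphi(x_0,\omega)\le\varphi(x_0,\omega')+O(\eta+\varepsilon\delta).$$
Choose $\tau=N^{-C}\delta$ with $C$ large. Then $\delta^2\lesssim\eta+\varepsilon\delta$, so $\delta\lesssim\varepsilon$. By Fubini's theorem the union has probability $O(\varepsilon^k)$.

*Case B3.* Move from the given point by $\varepsilon$ along each of $k$ orthonormal eigenvectors with eigenvalues at most $\varepsilon$. The new points are feasible, and they are $O(\varepsilon^3)$-minimizers. Transport them and the given point to $x_0$. Up to errors $O(\varepsilon^2)$, the chart acts on these points as an affine map with condition number $O(1)$. So they span a simplex in $y$-space that contains a $k$-dimensional ball of radius $\gtrsim\varepsilon$. Lemma 3.1 with $\psi(y)=y$ gives probability $O(\varepsilon^k)$. □

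### 3.3 Elimination of the stable variables

Let $(\mathcal X,\Omega)$ be good. Since B1 fails, at most $\ell$ balls of radius $R=\rho$, centered at $y$-components of points of $\mathcal M$, cover all these $y$-components. Whenever two centers are closer than $10R$, delete one of them and multiply $R$ by $11$.

We end with a radius $R\in[\rho,11^\ell\rho]$ and at most $\ell$ points $(x_a,y_a,\omega_a)\in\mathcal M$. The $y_a$ have mutual distances at least $10R$, and every $y$-component of $\mathcal M$ lies within distance $R$ of one of them.

Fix $a$ and use the chart at $(x_a,y_a)$. Rotate the free coordinates so that the Hessian in B3 is diagonal. Let $v$ collect those with eigenvalues greater than $\varepsilon$. Let $s=s_a(x,y)$ collect the other free coordinates and the weak constraints. Since B2 and B3 fail, $s$ has fewer than $2k$ components.

Choose an open ball $B_a$ of radius $O(\rho)$ in $(x,s)$-space that contains $(x,s_a(x,y))$ whenever $|x-x_0|\le R$ and $|y-y_a|\le4R$. Put $G:=g_\omega+tf_\omega$.

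**Lemma 3.3** (Elimination) *For $(x,s)\in B_a$, $|\omega-\omega_0|\le\rho$ and $|t|\le\rho$, there is a $C^{r-1}$ map $\iota_a(x,s;\omega,t)\in\mathbb R^{n+m}$ with the following properties.*

(a) *The point $\iota_a$ has the coordinates $(x,s)$. The strong constraints and $D_vG$ vanish there. It lies in $Z$ if and only if $x\in X$ and the weak components of $s$ are nonnegative.*

(b) *If $x\in\mathcal X$ and $y$ is a KKT point of $G(x,\cdot)$ on $Y(x)$ with $|y-y_a|\le4R$, then $(x,y)=\iota_a(x,s_a(x,y);\omega,t)$.*

(c) *The derivatives of $\iota_a$ of order $j\le r-1$, in all its arguments, are $O(\rho^{-j/2})$.*

*Proof* Consider the points $(x,\zeta,\omega,t)$ within distance $N^{-C}\varepsilon$ of the base point, where $t=0$ at the base point. There we have $D^2_{vv}G\succeq\frac\varepsilon2 I$ and $\partial G/\partial\zeta_j\ge\varepsilon/2$ for strong $j$. Moreover, only strong and weak constraints can be active. At a KKT point in this neighborhood, therefore, the strong constraints and $D_vG$ vanish.

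Set the strong constraints to zero. At the base value of $v$ we have $D_vG=O(\rho)$. By strong convexity, $D_vG=0$ has a unique solution $v$ in the neighborhood, at distance $O(\rho/\varepsilon)$ from the base value. This defines $\iota_a$ and proves (a) and (b).

Differentiating $D_vG=0$ repeatedly gives $|D^jv|\lesssim\varepsilon^{1-2j}$ for $j\ge1$, by induction. Since $\varepsilon^2=\rho^{1/2}$, the chain rule gives (c). □

We define reduced objective functions on $B_a$ by

$$\tilde g_a:=g_\omega\circ\iota_a(\cdot\,;\omega,0),\qquad \tilde f_a:=\int_0^1f_\omega\circ\iota_a(\cdot\,;\omega,\tau t)\,d\tau. \tag{6}$$

Since $D_vG=0$ along $\iota_a$, the first derivatives of $G\circ\iota_a$ in $(x,s,\omega,t)$ equal the partial derivatives of $G$ in the chart. Integration in $t$ shows that

$$G\circ\iota_a(\cdot\,;\omega,t)=\tilde g_a+t\tilde f_a. \tag{7}$$

The derivatives of $\tilde g_a$ and $\tilde f_a$ of order $j\le r-1$ are again $O(\rho^{-j/2})$.

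### 3.4 Stationary points of the penalty function

For $t>0$ consider on $Z$ the function

$$\Theta_t(x,y):=f_\omega(x,y)+\frac1t\big(g_\omega(x,y)-\varphi(x,\omega)\big). \tag{8}$$

**Definition 3.2** (*Stationary point*) A point $(x,y)\in Z$ is stationary for $\Theta_t$ if $y$ is a KKT point of $G(x,\cdot)$ on $Y(x)$ and the following holds. There are distinct $z_1,\dots,z_\nu\in\operatorname{Argmin}L_\omega(x)$ and $\lambda_i>0$ with $\sum\lambda_i=1$ such that
$$D_xG(x,y)-\sum_{i=1}^\nu\lambda_iD_xg_\omega(x,z_i)$$
is nonnegative on the tangent cone of $X$ at $x$. The derivatives are taken in charts.

By Sect. 3.1 this is stationarity in the sense of generalized gradients. At a nonstationary point, separation yields a feasible direction in the chart along which $\Theta_t$ decreases at a locally uniform rate. In particular, local minimizers are stationary. By Carathéodory's theorem we may always take $\nu\le n+1$.

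Let $s_0,s_1,\dots,s_\nu$ be the chart coordinates of $y,z_1,\dots,z_\nu$. Write $\gamma_0$ for $G$, and $\gamma_1,\dots,\gamma_\nu$ for $g_\omega$, in the respective charts. Restrict $x$ and each $s_i$ to the open face of the cube or orthant that contains it, and eliminate $\lambda_1$ by $\sum\lambda_i=1$. With derivatives taken along these faces, a stationary point solves

$$\begin{aligned}
&D_s\gamma_i(x,s_i)=0\quad(1\le i\le\nu),&&\gamma_i(x,s_i)=\gamma_1(x,s_1)\quad(2\le i\le\nu),\\
&D_s\gamma_0(x,s_0)=0,&&D_x\gamma_0(x,s_0)=\sum_{i=1}^\nu\lambda_iD_x\gamma_i(x,s_i).
\end{aligned}\tag{9}$$

This system has as many equations as unknowns $w=(x,s_0,\dots,s_\nu,\lambda_2,\dots,\lambda_\nu)$.

Put $\alpha_0:=1+\max_{Z\times Q}f_\omega$, and let $\Sigma_t(\omega)$ be the number of stationary points with $\Theta_t\le\alpha_0$. This function counts the points in the fibers of a compact set, so it is measurable.

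**Lemma 3.4** (Morse inequality) *Fix $t>0$. For almost every $\omega$, the function $\Theta_t$ has finitely many stationary points, and*
$$b(\{\Theta_t\le\alpha\})\le\Sigma_t(\omega)$$
*for every $\alpha\le\alpha_0$ that is not a stationary value.*

*Proof* Cover $Z$ by finitely many charts, so that there are finitely many systems (9). We first exclude three degeneracies:

- There is a further global minimizer $z_{\nu+1}$.
- One of the derivative equations in (9) also holds in a coordinate direction normal to its face, that is, a multiplier vanishes.
- For some $i\ge1$, the Hessian of $\gamma_i(x,\cdot)$ along its face annihilates a unit vector.

Each case gives an enlarged system with one more equation than unknowns. In the last case the unit vector is an additional unknown.

All these systems are affine in $\omega$, and their linear parts are surjective. Indeed, consider products of $\prod_{l\ne i}|y-z_l|^2$ with quadratic polynomials. They have degree at most $2n+4\le\ell$. With them we can prescribe the 1-jets of $P$ at up to $n+2$ distinct points, and then the Hessian at one of these points. This controls the equations that concern only the $z_i$. The vector $\xi$ does not enter those equations, and it prescribes the full gradient of $\gamma_0$ because $t>0$.

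Hence the pairs of unknowns and $\omega$ that solve an enlarged system form a $C^1$ manifold of dimension $d-1$. Its projection to $Q$ is a null set. For (9) itself we get a manifold of dimension $d$. By Sard's theorem, for almost every $\omega$ the Jacobian of (9) in $w$ is nonsingular at all solutions.

Fix $\omega$ outside these null sets, and consider a stationary point. The $z_i$ are all the global minimizers, and they are nondegenerate. So locally $\varphi=\min_i\varphi_i$ with $C^2$ functions $\varphi_i$. Minimizing $\Theta_t$ is then locally the nonlinear program
$$\min\ \tau\quad\text{s.t.}\quad\tau\ge f_\omega+(g_\omega-\varphi_i)/t\quad(1\le i\le\nu),\qquad(x,y)\in Z.$$
After elimination of $s_1,\dots,s_\nu$, the system (9) is its Lagrange system. Nonsingularity of the Jacobian means that LICQ holds and the restricted Hessian is nonsingular. Strict complementarity was ensured above.

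We thus have a nondegenerate KKT point. Such a point is isolated, and passing its level attaches exactly one cell [11]. So its critical groups have total dimension one. By compactness there are finitely many stationary points.

All other points have a direction of uniform descent, so they are regular in the sense of [6]. The Morse inequalities for continuous functions [6] bound the sum of the Betti numbers of a regular lower level set by the total dimension of the critical groups below that level. This total is at most $\Sigma_t(\omega)$.

Finally, patching the descent directions gives a flow that retracts a neighborhood in $Z$ onto the lower level set. Its singular and Čech cohomology therefore agree. □

### 3.5 Counting the stationary points

The difficulty in counting solutions of (9) is that the points $y,z_1,\dots,z_\nu$ may be arbitrarily close together. We use an interpolation that stays bounded when points collide.

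Let $\phi$ be of class $C^{\kappa+1}$ on an open convex set, and let $p_0,\dots,p_\kappa$ be points of that set, with repetitions allowed. The *Kergin interpolant* is

$$z\mapsto\sum_{j=0}^\kappa\int_{\Delta_j}D^j\phi\Big(\sum_{l=0}^j\tau_lp_l\Big)[z-p_0,\dots,z-p_{j-1}]\,d\tau, \tag{10}$$

where $\Delta_j$ is the standard simplex with mass $1/j!$. It is a polynomial of degree at most $\kappa$, and it has the same 1-jet as $\phi$ at every point listed at least twice [13, 15]. For $\kappa\le C$ and $|p_l|\lesssim1$, formula (10) shows that its coefficients and their derivatives in the $p_l$ are $O(\|\phi\|_{C^{\kappa+1}})$.

**Lemma 3.5** (Count over a good pair) *Let $(\mathcal X,\Omega)$ be good, and let $t>0$ be sufficiently small, depending on the pair. The mean over $\omega\in\Omega$ of the number of stationary points with $x\in\mathcal X$ and $\Theta_t\le\alpha_0$ is $O(1)$. The implicit constant depends neither on $t$ nor on the level.*

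*Proof* **Step 1: the reduced system.** The points to be counted satisfy $g_\omega-\varphi=O(t)$. By compactness, for small $t$ their $y$-components lie within distance $3R/2$ of some $y_a$. By Lemma 3.3 and (7), each of them gives a solution of (9) in the *reduced* coordinates, with
$$\gamma_0=\tilde g_{a_0}+t\tilde f_{a_0},\qquad\gamma_i=\tilde g_{a_i}\quad(i\ge1).$$
This solution and $\omega$ determine the stationary point.

There are at most $C$ choices of $\nu$, the indices $a_i$ and the faces. We fix one. Then $w\in\mathbb R^q$ with $q\le C$, and after a translation the relevant $w$ lie in $[-1,1]^q$.

Put $p_i(w):=\iota_{a_i}(x,s_i;\omega_0,0)$. Let $W$ be the open set of those $w$ for which:

- $|x-x_0|<R$ and $(x,s_i)\in B_{a_i}$ for all $i$;
- the $y$-component of each $p_i(w)$ is at distance less than $2R$ from $y_{a_i}$;
- the points $p_1(w),\dots,p_\nu(w)$ are distinct.

By Lemma 3.3(c), replacing $(\omega,t)$ by $(\omega_0,0)$ moves $\iota_a$ by less than $R/2$. So all relevant $w$ belong to $W$.

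Let $A$ be the set of solutions $(w,\omega)$ of the reduced system with $w\in W\cap[-1,1]^q$ and $\omega\in\Omega$. We have to bound the mean cardinality of its fibers over $\Omega$.

**Step 2: a polynomial model.** Let $u^t(\omega)$ be the tuple of all functions $\tilde g_a,\tilde f_a$. For tuples of this kind put
$$\|u\|:=\max_a\max_{j\le\ell}\ \rho^j\sup_{B_a}|D^ju_a|.$$
Let $\mathcal L:=D_\omega u^0(\omega_0)$, and consider the linearization
$$\bar u(\omega):=u^0(\omega_0)+\mathcal L(\omega-\omega_0).$$
Let $\hat u(\omega)$ consist of the Taylor polynomials of $\bar u(\omega)$ of degree $16\ell$ at the centers of the $B_a$. It is affine in $\omega$.

For both $u=u^t$ and $u=\hat u$, and for $\omega$ in the doubled cube $\Omega$, we claim that

$$\|u(\omega)-\bar u(\omega)\|\lesssim\eta^2/\rho,\qquad\|D_\omega(u-\bar u)(\omega)\|\lesssim\eta/\rho. \tag{11}$$

For $u^0$ this follows from $\|D_\omega^2u^0\|\lesssim1/\rho$. It extends to small $t$ by continuity. For $\hat u$, the Taylor remainders of $u^0(\omega_0)$ and of $\mathcal L$ have norm
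$$O\big(\rho^{16\ell+1}\rho^{-(16\ell+2)/2}\big)=O(\rho^{8\ell})=O(\eta^2).$$
This uses $16\ell+2\le r-1$ derivatives, and proves (11).

**Step 3: interpolation.** With $t$ fixed, every tuple $u$ defines a system (9), as in Step 1. At a given $w$ this system involves only the following *data* of $u$: the 1-jets of the $g$-components at $(x,s_0),\dots,(x,s_\nu)$, and the gradient of the $f$-component at $(x,s_0)$.

For $w\in W$ we construct a linear map $\mathcal I_w$ from tuples to $\mathbb R^d$ such that $\mathcal L\mathcal I_wu$ and $u$ have the same data at $w$, and

$$|\mathcal I_wu|+|D_w\mathcal I_wu|\lesssim\rho^{-2\ell}\|u\|. \tag{12}$$

Choose cutoff functions $\chi_a(y)$ that equal one for $|y-y_a|\le3R$, vanish for $|y-y_a|\ge4R$, and have $j$th derivatives $O(\rho^{-j})$. Their supports are disjoint. With $u_a^g$ denoting the $g$-components of $u$, define
$$\phi(x,y):=\sum_a\chi_a(y)\,u_a^g\big(x,s_a(x,y)\big)$$
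on the convex set $\{|x-x_0|<R\}\times\mathbb R^m$. Its $C^\ell$ norm is $O(\rho^{-\ell}\|u\|)$.

Let $P$ be the Kergin interpolant of $\phi$ at $p_0(w),\dots,p_\nu(w)$, each listed twice. Its degree is at most $2n+3<\ell$. The $g$-components of $\mathcal L(P,0,\xi)$ are $P\circ\iota_a(\cdot\,;\omega_0,0)$. By Lemma 3.3(a) they have the required 1-jets.

The contribution of $\xi$ to the $f$-components is $\xi\cdot\iota_a(\cdot\,;\omega_0,0)$. The derivative of $\iota_{a_0}$ in $(x,s)$ has the left inverse $D(x,s_{a_0})$, evaluated at $p_0(w)$. We use this left inverse to choose $\xi$ so that the gradient at $(x,s_0)$ is the required one. Put $\mathcal I_wu:=(P,0,\xi)$. Formula (10) and Lemma 3.3(c) bound the left side of (12) by $O(\rho^{-\ell-2}\|u\|)$, which suffices.

**Step 4: comparison.** For $u=u^t$ and $u=\hat u$ define
$$\Phi_u(w,\omega):=\big(w,\ \omega+\mathcal I_w[u(\omega)-\bar u(\omega)]\big).$$
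If $\Phi_u(w,\omega)=(w,\omega^*)$, then $u(\omega)$ and $\bar u(\omega^*)$ have *exactly* the same data at $w$.

From now on we rescale $\omega$ so that $\Omega$ is a unit cube. By (11) and (12), both maps differ from the identity, together with their first derivatives, by
$$O(\eta\rho^{-2\ell-1})=O(\rho).$$
Both preserve $w$ and are injective in $\omega$. Moreover, $\Phi_{\hat u}(w,\cdot)$ is an affine bijection.

Hence $\Phi:=\Phi_{\hat u}^{-1}\circ\Phi_{u^t}$ is injective. For large $C_0$ it moves points by at most $1/(2d)$, and its derivative is within $1/(2d)$ of the identity. It maps $A$ to solutions of the system for $\hat u$. The Hausdorff measures satisfy

$$\mathcal H^d(A)\le\Big(1-\frac1{2d}\Big)^{-d}\mathcal H^d(\Phi(A))\le2\,\mathcal H^d(\Phi(A)). \tag{13}$$

**Step 5: the algebraic bound.** The system for $\hat u$ consists of $q$ polynomial equations in $(w,\omega)$ of degree at most $16\ell+2$. Let $V$ be the set of its solutions at which the $\omega$-derivative is surjective. It is a manifold of dimension $d$.

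For $w\in W$, the system for $\bar u$ has surjective $\omega$-derivative. As in Lemma 3.4, $P$ controls the first line of (9), and $\xi$ controls the second. The system for $\hat u$ arises from it by composition with the affine bijection $\Phi_{\hat u}(w,\cdot)$. Consequently,
$$\Phi(A)\subset V\cap\big([-1,1]^q\times\Omega'\big),$$
where $\Omega'$ is a cube of side $1+1/d$.

Consider the $\binom{d+q}{q}=O(1)$ coordinate projections $\mathbb R^{q+d}\to\mathbb R^d$. By the Cauchy–Binet formula, the moduli of their Jacobians on $V$ sum to at least one. The regular points in a fiber of a projection are nondegenerate solutions of $q$ polynomial equations in $q$ unknowns. By Bézout's theorem there are at most $(16\ell+2)^q$ of them. Each projection of $[-1,1]^q\times\Omega'$ has volume at most $3\cdot2^q$. The area formula now gives $\mathcal H^d(\Phi(A))\lesssim1$.

Finally, the projection $(w,\omega)\mapsto\omega$ is 1-Lipschitz. The integral over $\Omega$ of the cardinality of the fibers of $A$ is therefore at most $\mathcal H^d(A)$ [8, 2.10.11]. Together with (13) this proves the lemma. □

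## 4 Main results

We first record the reduction. It holds on the whole feasible set, including its singular points.

**Theorem 4.1** (Reduction to bounded dimension) *Assume A1 and A2, and perturb the problem as in (3). For almost every $\omega$ there is a grid of $X$, of mesh $\eta(\omega)>0$, with*
$$\mathbb E\big[\eta(\omega)^{-n}\big]\le N^{C(n)}$$
*and the following property. Over each cube of the grid, the global minimizers of $L_\omega(x)$ are the images under $\iota_a(\cdot\,;\omega,0)$ of the global minimizers of*

$$\min_{a,s}\ \tilde g_a(x,s)\quad\text{s.t.}\quad(x,s)\in B_a,\quad\text{the weak components of }s\text{ are nonnegative}. \tag{14}$$

*The index $a$ takes at most $6n$ values, $s$ has fewer than $576n^2$ components, and the maps $\iota_a$ obey the bounds of Lemma 3.3.*

*Proof* Write $\eta_i$ for the value of $\eta$ at level $i$, and let $i_0$ be the first level. Then $\eta_{i_0}\gtrsim1$ and $\eta_{i-1}/\eta_i=2^{96n}$.

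Call a cube $\Omega$ of level $i$ good if it forms a good pair with each of the $\eta_i^{-n}$ cubes $\mathcal X$. By Lemma 3.2, the other cubes of level $i$ have total probability $O(\eta_i^{2n})$. Hence almost every $\omega$ lies in a good cube of some level. Let $\eta(\omega)$ belong to the first such level. Then
$$\mathbb E\big[\eta(\omega)^{-n}\big]\lesssim\eta_{i_0}^{-n}+\sum_{i>i_0}\eta_i^{-n}\eta_{i-1}^{2n}\lesssim1.$$

By Lemma 3.3(a), the feasible points of (14) are mapped to feasible points of $L_\omega(x)$ with the same objective value. By Lemma 3.3(b), every global minimizer of $L_\omega(x)$ is obtained in this way. □

**Theorem 4.2** (Local solutions and Betti numbers) *Let $f,g,h_j$ be of class $C^{100n}$ and satisfy A1 and A2. Perturb the objective functions as in (3), with $0<\sigma\le1$. There is a measurable function $\Sigma:Q\to[0,\infty]$ with*
$$\mathbb E[\Sigma]\le(m+p+K+1/\sigma)^{C(n)}$$
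*such that the following holds for almost every $\omega$.*

(a) *All local minimizers of $U_\omega$ are strict, and there are at most $\Sigma(\omega)$ of them.*

(b) *For every $\alpha\in\mathbb R$,*
$$b\big(M_\omega\cap\{f_\omega\le\alpha\}\big)\le\Sigma(\omega).$$
*In particular, $b(M_\omega)\le\Sigma(\omega)$, and $M_\omega$ has at most $\Sigma(\omega)$ connected components.*

*Proof* Let $t$ run through $1,\frac12,\frac13,\dots$, and put
$$\Sigma:=\liminf_{t\to0}\Sigma_t.$$
The maximal good cubes $\Omega$ from the preceding proof partition $Q$ up to a null set. On such a cube, of level $i$, Lemma 3.5 and Fatou's lemma bound the mean of $\Sigma$ by $O(\eta_i^{-n})$. By Theorem 4.1,
$$\mathbb E[\Sigma]\lesssim\mathbb E\big[\eta(\omega)^{-n}\big]\lesssim1.$$

(a) The set $M_\omega$ does not depend on $\xi$. Let $B$ be a closed ball with rational center and radius that meets $M_\omega$. The minimum of $f_\omega$ on $M_\omega\cap B$ is a concave function of $\xi$, and each minimizer is a supergradient. So the minimizer is unique for almost every $\xi$. There are countably many such balls. Hence, almost surely, every local minimizer of $U_\omega$ is strict.

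Take finitely many strict local minimizers. Choose disjoint closed balls around them, in each of which the center is the only minimizer of $f_\omega$ on $M_\omega$. Let $B$ be one of these balls, with center $\bar z$, and let $z_t$ minimize $\Theta_t$ on $Z\cap B$. Then
$$f_\omega(z_t)\le\Theta_t(z_t)\le f_\omega(\bar z),$$
and $g_\omega-\varphi$ tends to zero along $z_t$. Every limit point of $z_t$ therefore lies in $M_\omega\cap B$ and equals $\bar z$.

For small $t$, the point $z_t$ is interior to $B$. It is then stationary, with $\Theta_t(z_t)\le\alpha_0$. Thus $\Sigma_t$ is at least the number of balls for all small $t$, which proves (a).

(b) Choose $\omega$ such that Lemma 3.4 holds for all the countably many $t$, and such that $\Sigma(\omega)<\infty$. It suffices to consider $\alpha\le\alpha_0-1$. Choose $t_j\downarrow0$ with $\Sigma_{t_j}(\omega)=\Sigma(\omega)$. Then choose $\alpha_j\downarrow\alpha$ such that $\alpha_j\le\alpha_0$ and $\alpha_j$ is not a stationary value of $\Theta_{t_j}$.

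Since $g_\omega-\varphi\ge0$ on $Z$, the compact sets $A_j:=\{\Theta_{t_j}\le\alpha_j\}$ decrease, and
$$\bigcap_jA_j=M_\omega\cap\{f_\omega\le\alpha\}.$$
The Čech cohomology of this intersection is the direct limit of the cohomologies of the $A_j$. By Lemma 3.4, each of these has total dimension at most $\Sigma(\omega)$. The same then holds for the limit. □

*Remark 4.1* By Markov's inequality, the quantities in Theorem 4.2 are at most $N^{C(n)}/\delta$ outside a fraction $\delta$ of the perturbations. For fixed $n$ and $K$, the $C^r$ norm of the perturbation near $Z$ is at most $\sigma$ times a polynomial in $m+p$. A perturbation of inverse polynomial size therefore suffices. □

*Remark 4.2* The perturbation is not required to remove the singularities discussed in [12, Sect. 5]. They may remain, but Theorem 4.1 confines them to a number of variables that depends only on $n$. The system (9) involves only first derivatives, and its count is uniform as $t\to0$. For this reason the proof needs no description of $M_\omega$ at its singular points. □

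*Remark 4.3* Theorem 4.2 is a structural result and gives no polynomial time algorithm. Finding a single point of $M_\omega$ still requires the global solution of a nonconvex program. □

## 5 Towards lower levels without uniform LICQ

Condition A2 cannot be replaced by the ordinary LICQ as long as the constraints are left unperturbed.

*Example 5.1* Let $n=m=1$ and
$$g=(y-x)^2,\qquad h_1=\delta^r\sin(y/\delta),\qquad h_2=4-y^2,$$
where $\delta>0$ is small and $\sin(2/\delta)\ne0$. Then LICQ holds everywhere on $Z$, and A1 holds with $K$ independent of $\delta$.

Fix a sufficiently small $\sigma$, independent of $\delta$. For every $\omega$, the function $g_\omega(x,\cdot)$ is strongly convex on $[-2,2]$. Its minimizer on this interval passes through all of $[\frac14,\frac34]$ as $x$ runs through $X$. Every component of the feasible set that meets $[\frac14,\frac34]$ therefore contains an optimal response. The number of components of $M_\omega$ is unbounded as $\delta\to0$. □

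This example suggests perturbing the constraints as well. Two further difficulties then arise. The set $M$ need not be closed, and the active constraints can no longer serve as coordinates, which the treatment of B2 and the elimination in Sect. 3.3 both require. We leave open whether a bound on the local solutions and Betti numbers like that of Theorem 4.2 holds in this setting. We also leave open whether the exponent $C(n)$ can be taken linear in $n$, which by Example 2.4 would be the optimal order.
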